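# Exact Optimal Rates for Smooth Strongly Convex Training on Networks with Arbitrary Latencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best possible linear convergence rate for $\ell_2$-regularized training with smooth convex losses on a given network. We use the standard linear-span model, allow exact local solvers, and charge only for latency. For every network with integer latencies, directed or not, the optimal rate is the feasibility threshold of an explicit linear matrix inequality. A feasible point yields a time-invariant training method, and a proof of infeasibility yields a quadratic problem on which no method in the model is faster. For hierarchical networks we solve the problem in closed form. The optimal error decays as $e^{-\theta t}$, where $\min_c\sum_i L_i\sinh^2(\theta\,d(i,c))=\mu$, and a pipelined reduce-and-broadcast scheme attains this rate. We also find the exact rate of cyclic out-of-core training with equally smooth chunks, and a geometric estimate of the rate on all undirected networks.

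## 1 Introduction

The links of a computing cluster differ greatly in speed. Two accelerators in one server can exchange many messages while a single message crosses the network. A training algorithm can exploit this by synchronizing some workers more often than others and by keeping several messages in flight. How much can be gained, and which algorithm gains it? We first review the main existing answers and their limitations.

*Hierarchical CoCoA.* The Snap ML framework of Dünner et al. [1] nests the CoCoA method [2], so that several intra-node rounds take place within each inter-node round. It also streams data through the accelerators in chunks. Cho, Lai and Xu [3] analyze nested dual coordinate ascent on general trees. These works give upper bounds for particular schedules and do not identify the best one.

*Accelerated decentralized methods.* Let $\kappa$ be the condition number. Building on [4], Scaman et al. [5] show that time of order $\Delta\sqrt\kappa\log(1/\varepsilon)$ is optimal on a graph of diameter $\Delta$ if the losses may be distributed adversarially. For equally conditioned losses they obtain $\sqrt{\kappa/\gamma}\log(1/\varepsilon)$, where $\gamma$ is the gap of a gossip matrix; see also [6]. The matching lower bound holds up to constants, and only on particular graphs with that gap.

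*Splitting methods.* With exact local solvers and uniform rounds, Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round [7]. Every round waits for the slowest link.

*Delay-tolerant methods.* Heterogeneous delays are treated through delay-weighted Laplacians in [8] and through passivity in [9]. Neither gives the optimal rate.

*Computer-aided design.* Semidefinite programming and analytic interpolation have been used to optimize rates within families of linear time-invariant algorithms [10, 11, 12]. These results do not give the optimal rate of a prescribed network.

In this work we consider the problem

$$\min_x\; F(x)=\frac\mu2\|x\|^2+\sum_{i=1}^K f_i(x),\tag{1}$$

where $\mu>0$ and worker $i$ holds the convex, $L_i$-smooth function $f_i$. This covers $\ell_2$-regularized logistic regression, squared-hinge support vector machines and ridge regression. It also covers sums of smooth strongly convex functions, after their strong convexity is collected in the first term.

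**Contributions.** All optimality statements refer to the model of Section 2.

- We determine the optimal rate for every network with integer latencies and all $\mu,L_1,\dots,L_K$ (Theorem 1). No constant is lost in the exponent, and quadratics are a worst case.
- We give a closed formula and an explicit optimal method for trees of any depth, including problems whose features are spread unevenly over the workers (Theorem 2). This shows exactly when fast intra-node links help.
- We determine the optimal rate of cyclic out-of-core training with equally smooth chunks (Theorem 3).
- On undirected networks we estimate the optimal time scale within a factor $O(\sqrt{\log K})$ and an additive $3\Delta$ (Theorem 4). It can be polynomially smaller than both the diameter bound and the spectral bound.

The proofs use several known ideas. Delay constraints that obey the triangle inequality lead to convex control problems [13]. Our method is built by the lurking-isometry argument of interpolation theory [14, 15]. The lower bound draws on duality for constrained interpolation [16] and on the exactness of scaled small-gain tests [17]. The messages of the tree method are wave variables in the sense of [18, 9]. The main new step is to turn the dual of an interpolation problem into a convex problem that is hard on the given network.

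## 2 System Overview

*Workers.* There are $K\ge2$ workers. An instance consists of a real Hilbert space and convex, $L_i$-smooth functions $f_i$ on it, with $L_i>0$. Let $x^\star$ be the minimizer of (1), and put

$$L=\sum_iL_i,\qquad \pi_i=\frac{L_i}{L},\qquad \kappa=1+\frac L\mu,\qquad p=\frac{\kappa-1}{\kappa+1},\qquad R=\max_i\|\nabla f_i(0)\|.$$

*Network.* A message from worker $j$ reaches worker $i$ after time $d_{ij}$ along the fastest route. Thus $d_{ii}=0$, $d_{ij}>0$ for $i\ne j$, and $d_{ik}\le d_{ij}+d_{jk}$. Symmetry is not assumed. We write $\Delta=\max_{ij}d_{ij}$.

*Methods.* Let $(M_i(t))_{i\le K,\,t\ge0}$ be the smallest family of closed subspaces that is nondecreasing in $t$ and satisfies

$$\nabla f_i\big(M_i(t)\big)\subseteq M_i(t),\qquad M_j(t)\subseteq M_i(t+d_{ij}).\tag{2}$$

A *method* is any rule that selects outputs $\hat x_i(t)\in M_i(t)$. This is the span model of [4, 5] with free local computation and unlimited bandwidth. Since the subspaces are closed, exact proximal steps are allowed. A method may be adaptive, nested or asynchronous.

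The *optimal exponent* $\theta^\star$ is the supremum of all $\theta$ for which some method guarantees

$$\|\hat x_i(t)-x^\star\|\le C\,R\,e^{-\theta t}\qquad\text{for all } i,t \text{ and all instances}.\tag{3}$$

The constant $C$ may depend on $\theta$, $\mu$, the $L_i$ and the network, but not on the instance or its dimension. The optimal time to reach accuracy $\varepsilon$ is therefore $(1+o(1))\log(1/\varepsilon)/\theta^\star$ as $\varepsilon\to0$.

### 2.1 General Optimization Framework

Suppose that the latencies are integers. For $r\in(0,1)$, define a matrix $Z$ on $\mathbb R^{\Delta+1}$, with basis $e_0,\dots,e_\Delta$, by

$$Ze_s=e_{s+1}\quad(s<\Delta-1),\qquad Ze_{\Delta-1}=\sqrt{1-r^2}\,e_\Delta,\qquad Ze_\Delta=r\,e_\Delta .$$

Call $r$ *feasible* if there are a real matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and real polynomials $Y_{ij}(z)=\sum_{s=d_{ij}}^{\Delta}y_{ijs}z^s$ such that

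$$Y_{ij}(r)=p\,\lambda_i\pi_j\quad\text{for all }i,j,\qquad
\begin{pmatrix}\Lambda\otimes I& Y(Z)\\ Y(Z)^\top&\Lambda\otimes I\end{pmatrix}\succ0 .\tag{4}$$

Here $Y(Z)$ has blocks $Y_{ij}(Z)$. For fixed $r$, this is a linear matrix inequality of order $2K(\Delta+1)$.

**Theorem 1.** *For every network with integer latencies, $0<\theta^\star<\infty$, and $r$ is feasible if and only if $r>e^{-\theta^\star}$. Moreover:*

1. *For every feasible $r$, the method (6) below satisfies $\|x_i(t)-x^\star\|\le CRr^t$ on all instances.*
2. *There is one quadratic instance, on an infinite-dimensional space and with $x^\star\neq0$, on which every method satisfies*
$$\|\hat x_i(t)-x^\star\|\ge e^{-\theta^\star(t+4\Delta)}\|x^\star\|\qquad\text{for all } i \text{ and } t\ge0 .$$

Hence $\theta^\star$ can be found by bisection on $r$.

**Remark 1.** Increasing latencies cannot increase $\theta^\star$, and multiplying all of them by $s$ divides $\theta^\star$ by $s$. Rounding up to a fine grid preserves the triangle inequality. Theorem 1 therefore determines $\theta^\star$ for real latencies as a limit.

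### 2.2 Hierarchical Optimization Framework

A network is *hierarchical* if the workers are the leaves of a finite tree with positive real edge lengths, and $d_{ij}$ is the tree distance $d(i,j)$.

For such networks we allow a finer description of the data. Split $x$ into finitely many groups of features $x_b$, each of unrestricted dimension, and assume

$$0\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac12\sum_bL_{ib}\|y_b-x_b\|^2 .$$

Worker $i$ *uses* group $b$ if $L_{ib}>0$. We assume that every group has at least two users. Methods may separate the groups, so the spaces $M_i(t)$ are also required to be invariant under the projections onto them. With one group this is the previous model.

**Theorem 2.** *On a hierarchical network, let $\theta_b$ be the unique positive solution of*

$$\min_{c}\ \sum_iL_{ib}\,\sinh^2\!\big(\theta_b\,d(i,c)\big)=\mu,\tag{5}$$

*where $c$ ranges over all points of the tree, including interior points of edges. Then $\theta^\star=\min_b\theta_b$, and Algorithm 1 satisfies (3) with $\theta=\theta^\star$.*

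We call a minimizer $c_b$ in (5) the *hub* of group $b$. For one group, with $\pi$ and the tree fixed, letting $\kappa\to\infty$ gives

$$\frac1{\theta^\star}\sim\sqrt\kappa\;\min_c\Big(\sum_i\pi_i\,d(i,c)^2\Big)^{1/2}.$$

The relevant latency is thus a weighted root-mean-square distance to the best hub.

## 3 Implementation Details

### 3.1 Local Solver for General Networks

The map $S_i(x)=x-\frac2{L_i}\nabla f_i(x)$ is nonexpansive, and the optimality condition of (1) reads $x^\star=p\sum_j\pi_jS_j(x^\star)$. At each integer time $t\ge0$, worker $i$ solves

$$x_i(t)=\sum_{j=1}^K\ \sum_{s=d_{ij}}^{t}k_{ijs}\,S_j\big(x_j(t-s)\big)\tag{6}$$

and broadcasts $S_i(x_i(t))$. Its output is $\hat x_i(t)=x_i(\lfloor t\rfloor)$. The scalars $k_{ijs}$ are computed from a solution of (4) in Appendix A.1.

The only implicit term in (6) has $j=i$ and $s=0$, and its coefficient satisfies $|k_{ii0}|<1$. Local fixed-point iteration therefore solves (6), and $x_i(t)\in M_i(t)$.

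### 3.2 Pipelining on a Tree

Let $\theta=\min_b\theta_b$. For every user $i$ of group $b$, set

$$a_{ib}=d(i,c_b),\qquad\rho_{ib}=e^{-2\theta a_{ib}},\qquad\eta_{ib}=\frac{2\rho_{ib}}{L_{ib}(1-\rho_{ib})}.$$

Appendix B.1 shows that $a_{ib}>0$. All sums below range over pairs with $L_{ib}>0$.

> **Algorithm 1 (pipelined hierarchical splitting).** All messages are zero at negative times. At every time $t\ge0$:
>
> **Worker $i$** solves, over the groups that it uses,
> $$x_i(t)=\arg\min_x\ f_i(x)+\sum_b\frac{\|x_b-w^\downarrow_{ib}(t-a_{ib})\|^2}{2\eta_{ib}}$$
> and sends $w^\uparrow_{ib}(t)=(1+\rho_{ib})\,x_{ib}(t)-w^\downarrow_{ib}(t-a_{ib})$.
>
> **Hub $b$** computes
> $$y_b(t)=\Big(\mu+\sum_i\frac{\rho_{ib}}{\eta_{ib}}\Big)^{-1}\sum_i\frac{w^\uparrow_{ib}(t-a_{ib})}{\eta_{ib}}$$
> and sends $w^\downarrow_{ib}(t)=(1+\rho_{ib})\,y_b(t)-w^\uparrow_{ib}(t-a_{ib})$.
>
> **Output** the average of $y$ over the window of length $\min a_{ib}$ that ends at time $t-\Delta-\max a_{ib}$, with $y=0$ at negative times.

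All signals are piecewise constant. They change only at sums of the numbers $a_{ib}$, so there are finitely many updates in bounded time.

### 3.3 Communication Patterns

A hub needs only a weighted sum of its incoming messages. A worker can reconstruct $w^\downarrow_{ib}$ from $y_b$ and its own earlier message. Algorithm 1 is therefore a pipelined reduce followed by a pipelined broadcast, with one root per feature group. A hub need not be a physical processor, because every user can simulate it in time (Appendix B.2).

## 4 Results for Specific Systems

### 4.1 Hierarchical Scheme

Consider the architecture of [1], with at least two nodes and at least two accelerators per node. The latency is $c_2$ within a node and $c_1>c_2$ between nodes. This is a tree with leaf edges of length $c_2/2$ and with every leaf at distance $c_1/2$ from the root.

Take one feature group. The function minimized in (5) is convex along paths, so its minimizer can be located from the first-order condition (12) below.

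*Balanced data.* If no node holds more than half of $L$, the root is a hub, and (5) gives

$$e^{-\theta^\star c_1}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

This does not depend on $c_2$. Inner rounds can improve a particular method such as CoCoA, but here they do not improve the optimal worst-case exponent at all.

*Localized data.* Suppose that one node holds a fraction $1-\delta>1/2$ of $L$, divided evenly among its accelerators. The hub then lies between that node and the root, and

$$\frac1{\kappa-1}=\min_{c_2/2\le a\le c_1/2}\Big[(1-\delta)\sinh^2(\theta^\star a)+\delta\sinh^2\big(\theta^\star(c_1-a)\big)\Big].$$

As $\kappa\to\infty$, the minimizer tends to $\max\{c_2/2,\delta c_1\}$, and $1/\theta^\star$ has order $\sqrt\kappa\,(c_2+\sqrt\delta\,c_1)$.

By Theorem 2, the same gain is available when different feature groups are concentrated on different nodes, even if the total load is balanced.

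### 4.2 Out-of-core Performance

Suppose that one accelerator visits $K$ chunks of data cyclically. At step $t$ it may use $f_{t\bmod K}$ without limit, together with the span of all vectors computed earlier.

**Theorem 3.** *Let $L_1=\dots=L_K$. On the directed ring $d_{ij}=(i-j)\bmod K$, the optimal exponent is the positive solution of*

$$\frac{\sinh(K\theta^\star)}{K\sinh\theta^\star}=\frac{\kappa+1}{\kappa-1}.\tag{7}$$

*It is also the optimal exponent per step for cyclic out-of-core training.*

As $\kappa\to\infty$, the exponent per pass is asymptotic to $\sqrt{12K^2/((K^2-1)\kappa)}$. When all chunks are processed simultaneously, the optimal exponent per round is asymptotic to $2/\sqrt\kappa$. In this limit a cyclic pass is worth $\sqrt{3K^2/(K^2-1)}$ simultaneous rounds, a number that decreases from $2$ to $\sqrt3$.

### 4.3 General Undirected Networks

Let $V_1$ be the largest $\pi$-variance of a real function $\psi$ with $|\psi_i-\psi_j|\le d_{ij}$. This is the spread constant [19]. Let $V_H$ be the same quantity for maps into Hilbert space. This is the value of maximum variance unfolding [20].

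**Theorem 4.** *For symmetric integer latencies, with $\chi=(\kappa-1)/\sqrt\kappa$,*

$$\chi\sqrt{V_1}\ \le\ \frac1{\theta^\star}\ \le\ \chi\sqrt{V_H}+3\Delta,\qquad V_H\le 8V_1\ln K .$$

For example, attach a path of length $\ell=\lfloor K^{1/3}\rfloor$ to the center of a star, using $K$ vertices in total, unit latencies and equal $L_i$. The variance is at most the mean squared distance to the center, so $V_H\le1+\ell^3/K\le2$. Hence $1/\theta^\star=O(\sqrt\kappa+K^{1/3})$.

On this graph the diameter bound has order $K^{1/3}\sqrt\kappa$. The spectral bound improves on that by at most a logarithmic factor, since $\Delta=O(\gamma^{-1/2}\log K)$ for every gossip matrix.

## 5 Conclusions

We have determined the optimal exponent of smooth, $\ell_2$-regularized training on an arbitrary network in the span model. On a hierarchy, it is attained by pipelining each feature group through a hub near its data. The results do not account for bandwidth or local computation time, and the lower bounds do not cover protocols that encode their data in arbitrary messages. We have not optimized the constant in (3).

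## A Convergence Analysis

We show that every $r$ yields either a method or a hard instance with rate $r$. Strong convexity gives $\|x^\star\|\le KR/\mu$. Hence $\|\nabla f_i(x^\star)\|$ and $\|S_i(x^\star)\|$ are also $O(R)$, with constants independent of the instance.

### A.1 Convergence Guarantees

**Lemma 1.** *If $r$ is feasible, there are coefficients with $|k_{ii0}|<1$ for which (6) satisfies $\|x_i(t)-x^\star\|\le CRr^t$. Moreover, $r/(1-r)\ge p\sqrt{\pi_1\pi_2}$.*

*Proof.* By (4), all $\lambda_i$ are positive. Put $G_{ij}=Y_{ij}/\sqrt{\lambda_i\lambda_j}$, write $G(z)=\sum_sG_sz^s$, and let $T=G(Z)$. Then $\|T\|<1$.

*Coefficients.* Let $\mathbf Z=I_K\otimes Z$, $E=I_K\otimes e_0$ and $D=(I-TT^\top)^{1/2}$. The matrices $T$ and $\mathbf Z$ commute, and $I-\mathbf Z\mathbf Z^\top=EE^\top$. It follows that

$$D^2+TEE^\top T^\top=\mathbf ZD^2\mathbf Z^\top+EE^\top .$$

The matrices $[D\ \ TE]$ and $[\mathbf ZD\ \ E]$ thus have the same shape and the same row Gram matrix. So there is an orthogonal matrix $O$, with blocks $O_{11},O_{12},O_{21},O_{22}$, such that

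$$D=\mathbf ZDO_{11}+EO_{21},\qquad TE=\mathbf ZDO_{12}+EO_{22}.$$

The spectral radius of $Z$ is $r<1$. Iterating the first identity therefore gives $D=\sum_{s\ge0}\mathbf Z^sEO_{21}O_{11}^s$. Define $H_0=O_{22}$ and $H_s=O_{21}O_{11}^{s-1}O_{12}$ for $s\ge1$. The second identity becomes

$$\sum_sG_s\otimes Z^se_0=\sum_sH_s\otimes Z^se_0 .$$

Now $Z^se_0=e_s$ for $s<\Delta$, and $Z^se_0=\sqrt{1-r^2}\,r^{s-\Delta}e_\Delta$ otherwise. Hence $H_s=G_s$ for $s<\Delta$, and $\sum_sr^sH_s=G(r)$. In particular,

$$(H_s)_{ij}=0\quad(s<d_{ij}),\qquad\sum_sr^s(H_s)_{ij}=p\,\pi_j\sqrt{\lambda_i/\lambda_j}.\tag{8}$$

Also, $H_0=E^\top TE$ is diagonal and has norm less than one. Set $k_{ijs}=r^s(H_s)_{ij}\sqrt{\lambda_j/\lambda_i}$.

*Convergence.* Let $y_i=\sqrt{\lambda_i}\,x_i$ and $u_i=\sqrt{\lambda_i}\,S_i(x_i)$. With matrices acting on tuples of vectors, (6) is equivalent to

$$\begin{pmatrix}q(t+1)/r\\ y(t)\end{pmatrix}=O\begin{pmatrix}q(t)\\u(t)\end{pmatrix},\qquad q(0)=0 .$$

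By (8), this recursion has a stationary point with all $x_i=x^\star$ and $q^\star=r(I-rO_{11})^{-1}O_{12}u^\star$. Write $\delta$ for differences from that point. Orthogonality gives

$$r^{-2}\|\delta q(t+1)\|^2+\|\delta y(t)\|^2=\|\delta q(t)\|^2+\|\delta u(t)\|^2 .$$

Each $S_i$ is nonexpansive, so $\|\delta u\|\le\|\delta y\|$. Therefore $\|\delta q(t)\|\le r^t\|q^\star\|$. Since $\|\delta y\|\le\|\delta q\|+\|H_0\|\,\|\delta y\|$ and $\|q^\star\|=O(R)$, the error bound follows.

Finally, $\|H_s\|\le1$, so for $i\ne j$ the sum in (8) is at most $r/(1-r)$. Multiplying these bounds for $(i,j)=(1,2)$ and $(2,1)$ proves the last claim. ∎

### A.2 Hard Instances

This subsection allows real latencies and weights $\pi_i=0$. We consider finite sums $U(z)=\sum_sU_sz^s$ with real exponents and real $n\times n$ coefficients. Such a sum is *lossless* if $U(1/z)^\top U(z)=I$. Its inverse is then $U(1/z)^\top$.

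**Definition 1.** A *certificate for $r$* consists of lossless $U_1,\dots,U_K$ and vectors $v\ne0,u_1,\dots,u_K\in\mathbb R^n$ such that

1. all exponents of $U_i^{-1}U_j$ are at least $-d_{ij}$;
2. $v=p\sum_j\pi_ju_j$;
3. $\|U_i(r)^{-1}u_i\|\le\|U_i(r)^{-1}v\|$ for all $i$.

The usual chain construction orders one basis by the time at which its vectors can be discovered. A certificate gives every worker its own ordered basis, and condition 1 makes these orders compatible with the network.

**Lemma 2.** *A certificate for $r\in(0,1)$ yields a quadratic instance with $x^\star\ne0$ and*

$$\operatorname{dist}\big(x^\star,M_i(t)\big)\ge r^{t+4\Delta}\|x^\star\|\qquad\text{for all } i,t.$$

*Proof.* Multiply all $U_i$ on the left by $U_1^{-1}$, and all vectors by $U_1(r)^{-1}$, so that $U_1=I$. By condition 1, the exponents of every $U_i$ and $U_i^{-1}$ then lie in $[-\Delta,\Delta]$.

Work in $L^2(\mathbb R;\mathbb R^n)$, and let $(z^sx)(\tau)=x(\tau+s)$. Every $U_i$ acts as an orthogonal operator. By condition 3, some symmetric matrix $Q_i$ with $\|Q_i\|\le1$ maps $U_i(r)^{-1}v$ to $U_i(r)^{-1}u_i$. Indeed, a multiple of a reflection or of the identity does so. The operator $W_i=U_iQ_iU_i^{-1}$ is a self-adjoint contraction. Its exponents lie in $[-2\Delta,2\Delta]$, and $W_i(r)v=u_i$.

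Define

$$x^\star(\tau)=r^\tau v\,\mathbf 1_{\{\tau\ge0\}},\qquad h=\Big(I-p\sum_j\pi_jW_j\Big)x^\star,$$

$$f_i(x)=\frac{L_i}4\langle x,(I-W_i)x\rangle-\pi_i\Big(\mu+\frac L2\Big)\langle h,x\rangle .$$

Each $f_i$ is convex and $L_i$-smooth. Moreover,

$$\nabla F(x)=\Big(\mu+\frac L2\Big)\Big[\Big(I-p\sum_j\pi_jW_j\Big)x-h\Big],$$

so $x^\star$ is the minimizer. By condition 2, $h(\tau)=0$ for $\tau>2\Delta$.

Let $\mathcal L_s$ be the space of functions supported in $(-\infty,s]$, and put $N_i(t)=U_i\mathcal L_{t+3\Delta}$. For $t\ge0$, this space contains $h$ and is invariant under $W_i$. It is therefore invariant under $\nabla f_i$. Condition 1 gives $N_j(t)\subseteq N_i(t+d_{ij})$. By minimality of the family in (2),

$$M_i(t)\subseteq N_i(t)\subseteq\mathcal L_{t+4\Delta}.$$

The part of $x^\star$ beyond $t+4\Delta$ has norm $r^{t+4\Delta}\|x^\star\|$. ∎

### A.3 Duality

Let $H^2(\mathbb R^m)$ be the Hardy space of power series with square-summable coefficients in $\mathbb R^m$. We use the Beurling–Lax–Halmos theorem [21] in the following form.

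> Every nonzero closed subspace $V\subseteq H^2(\mathbb R^m)$ with $zV\subseteq V$ equals $\Theta H^2(\mathbb R^n)$ for some $n\le m$. Here $\Theta$ is a bounded analytic matrix function with real coefficients, and $\Theta^*\Theta=I$ almost everywhere on the unit circle.

This real form follows from the complex one by taking a real orthonormal basis of $V\ominus zV$ as the columns of $\Theta$.

**Lemma 3.** *For integer latencies, every infeasible $r\in(0,1)$ has a certificate with integer exponents.*

*Proof.* *Step 1: separation.* Identify $e_0,\dots,e_\Delta$ with the orthonormal functions

$$1,\ z,\ \dots,\ z^{\Delta-1},\ \frac{\sqrt{1-r^2}\,z^\Delta}{1-rz}.$$

They span the orthogonal complement $\mathcal N$ of $z^\Delta(z-r)H^2$, and $Z$ is the compression to $\mathcal N$ of multiplication by $z$. Since $\mathcal N^\perp$ is invariant under that multiplication, $\langle\zeta,g(Z)\xi\rangle=\langle\zeta,g\xi\rangle$ for all $\xi,\zeta\in\mathcal N$ and all polynomials $g$.

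As $(\Lambda,Y)$ ranges over the solutions of the equations in (4), the block matrices in (4) form a linear space. This space contains no positive definite matrix. It is therefore orthogonal to a nonzero positive semidefinite matrix.

Write that matrix as a sum of $m$ terms $(-\zeta;\xi)(-\zeta;\xi)^\top$, and collect the terms into vector-valued functions $\xi_i,\zeta_i\in\mathcal N^m\subset H^2(\mathbb R^m)$. These functions are not all zero, and

$$\sum_i\lambda_i\big(\|\xi_i\|^2+\|\zeta_i\|^2\big)=2\sum_{i,j}\langle\zeta_i,Y_{ij}\xi_j\rangle\tag{9}$$

whenever $z^{d_{ij}}$ divides $Y_{ij}$ and $Y_{ij}(r)=p\lambda_i\pi_j$. No bound on the degrees is needed here. Reduction modulo $z^\Delta(z-r)$ preserves both constraints and both sides of (9).

*Step 2: invariant subspaces.* Define

$$V_i=\overline{\operatorname{span}}\{z^s\xi_j:\ 1\le j\le K,\ s\ge d_{ij}\},\qquad \varphi=p\,(z/r)^\Delta\sum_j\pi_j\xi_j .$$

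Then $\xi_i,\varphi\in V_i$ and $zV_i\subseteq V_i$. The triangle inequality gives $z^{d_{ij}}V_j\subseteq V_i$.

We apply (9) twice. First take $\Lambda=0$ and a single nonzero entry $Y_{ij}=z^s(z-r)$ with $s\ge d_{ij}$. Then take $\lambda_i=1$ and $Y_{ij}=p\pi_j(z/r)^\Delta$ for all $j$, with all other rows of $\Lambda$ and $Y$ equal to zero. We obtain

$$\zeta_i\perp(z-r)V_i,\qquad\|\xi_i\|^2+\|\zeta_i\|^2=2\langle\zeta_i,\varphi\rangle .\tag{10}$$

If all $\xi_j$ vanished, then $\varphi$ and all $\zeta_i$ would vanish too. So some $\xi_j$ is nonzero, and every $V_i$ is nonzero.

*Step 3: lossless matrices.* Write $V_i=\Theta_iH^2(\mathbb R^{n_i})$. The inclusions give $z^{d_{ij}}\Theta_j=\Theta_iB_{ij}$, where $B_{ij}$ has entries in $H^2$ and $B_{ij}^*B_{ij}=I$ on the circle. Thus $n_j\le n_i$ for all $i,j$, and all $n_i$ equal some $n$.

Furthermore, $B_{ij}B_{ji}=z^{d_{ij}+d_{ji}}I$. On the circle this gives $B_{ij}=z^{d_{ij}+d_{ji}}B_{ji}^*$. So $B_{ij}$ has no Fourier coefficients above degree $d_{ij}+d_{ji}$, and it is a polynomial.

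Put $U_i=z^{-d_{1i}}B_{1i}$. These matrices are lossless, and

$$U_1=I,\qquad\Theta_i=\Theta_1U_i,\qquad U_i^{-1}U_j=z^{-d_{ij}}B_{ij}.$$

This proves condition 1.

*Step 4: the vectors.* Write $\xi_i=\Theta_i\alpha_i$ and $\varphi=\Theta_i\gamma_i$ with $\alpha_i,\gamma_i\in H^2(\mathbb R^n)$. Cancelling $\Theta_1$ gives

$$U_i\gamma_i=\gamma_1=p\,(z/r)^\Delta\sum_j\pi_jU_j\alpha_j .$$

This holds on the circle, and hence in the punctured disc. Set $v=\gamma_1(r)$ and $u_j=U_j(r)\alpha_j(r)$. Evaluation at $r$ proves condition 2 and shows that $U_i(r)^{-1}v=\gamma_i(r)$.

The function $\gamma_i$ differs from $\gamma_i(r)(1-r^2)/(1-rz)$ by an element of $(z-r)H^2$. The latter function has norm $\sqrt{1-r^2}\,\|\gamma_i(r)\|$. By (10),

$$\|\xi_i\|^2\le2\|\zeta_i\|\sqrt{1-r^2}\,\|\gamma_i(r)\|-\|\zeta_i\|^2\le(1-r^2)\|\gamma_i(r)\|^2.\tag{11}$$

By Cauchy–Schwarz, $(1-r^2)\|\alpha_i(r)\|^2\le\|\alpha_i\|^2=\|\xi_i\|^2$. Together with (11), this proves condition 3. Since some $\xi_i$ is nonzero, (11) also gives $v\ne0$. ∎

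### A.4 End-to-End Rate

*Proof of Theorem 1.* Gradient descent, with one step every $\Delta$ time units, shows that $\theta^\star>0$. By Lemma 1, every feasible $r$ satisfies $r\ge e^{-\theta^\star}$. By Lemmas 2 and 3, every infeasible $r$ satisfies $r\le e^{-\theta^\star}$. Small $r$ are infeasible by Lemma 1, so $\theta^\star<\infty$.

The feasible set is open. Indeed, after a small change of $r$, a small change of the coefficients $y_{ij\Delta}$ restores the equations in (4) and preserves positive definiteness. Hence $e^{-\theta^\star}$ is itself infeasible.

Part 1 is Lemma 1. Part 2 follows from Lemmas 3 and 2 at $r=e^{-\theta^\star}$. ∎

## B Hierarchical Networks

This section proves Theorem 2. Since every group has two users, the left side of (5) increases continuously and strictly from $0$ to $\infty$. So $\theta_b$ is well defined.

### B.1 Lower Bound

Fix a group $b$ and consider functions that depend only on $x_b$. Define $\pi$ and $p$ from the numbers $L_i=L_{ib}$. Put $\theta=\theta_b$, $r=e^{-\theta}$ and $a_i=d(i,c_b)$. Equation (5) says that

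$$\sum_i\pi_i\cosh(2\theta a_i)=1/p .$$

Removing $c_b$ splits the tree into branches. For a branch $\beta$, let $\sigma_\beta=\sum_{i\in\beta}\pi_i\sinh(2\theta a_i)$. Moving the hub into $\beta$ cannot decrease the objective, so

$$\sigma_\beta\le\sum_{\beta'\ne\beta}\sigma_{\beta'}.\tag{12}$$

In particular, the hub is not a leaf, and all $a_i$ are positive.

By (12), the numbers $\sigma_\beta$ are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are angles $\phi_\beta$ with $\sum_\beta\sigma_\beta(\cos\phi_\beta,\sin\phi_\beta)=0$. For $i\in\beta$, put

$$\Gamma_i=\begin{pmatrix}\cos\phi_\beta&\sin\phi_\beta\\ \sin\phi_\beta&-\cos\phi_\beta\end{pmatrix},\qquad z^{a\Gamma_i}=z^a\,\frac{I+\Gamma_i}2+z^{-a}\,\frac{I-\Gamma_i}2 .$$

For a unit vector $e\in\mathbb R^2$, define

$$U_i=\operatorname{diag}\big(z^{a_i\Gamma_i},z^{-a_i\Gamma_i}\big),\qquad v=(e,e),\qquad u_i=\big(r^{2a_i\Gamma_i}e,\ r^{-2a_i\Gamma_i}e\big).$$

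The $U_i$ are lossless. We check the three conditions of Definition 1.

1. Within one branch, the exponents of $U_i^{-1}U_j$ have absolute value $|a_i-a_j|\le d_{ij}$. Between branches, their absolute value is at most $a_i+a_j=d_{ij}$.
2. We have $r^{\pm2a_i\Gamma_i}=\cosh(2\theta a_i)I\mp\sinh(2\theta a_i)\Gamma_i$. By the choice of angles, the $\pi$-average of these matrices is $I/p$.
3. The vectors $U_i(r)^{-1}v$ and $U_i(r)^{-1}u_i$ differ by an exchange of their two halves, so they have equal norms.

Lemma 2 gives $\theta^\star\le\theta_b$. The subspaces in its proof lie within group $b$, so they are invariant under the group projections.

### B.2 Convergence

Now let $\theta=\min_b\theta_b$ and $\underline a=\min a_{ib}$.

*Admissibility.* We claim that $w^\uparrow_{ib}(t)\in M_i(t)$, and that $y_b(t)$ and $w^\downarrow_{ib}(t)$ lie in $M_j(t+a_{jb})$ for every user $j$ of $b$. Use induction on $\lfloor t/\underline a\rfloor$.

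The inputs of worker $i$ at time $t$ lie in $M_i(t)$. So does the solution of its subproblem, which is a limit of gradient steps. The inputs of hub $b$ are zero or lie in $M_i(t-a_{ib})$. This space is contained in $M_j(t+a_{jb})$, because $d_{ji}\le a_{ib}+a_{jb}$. The claim follows, and the output at time $t$ lies in every $M_j(t)$.

*Stationary point.* Let $g^\star_{ib}=\nabla_bf_i(x^\star)$. Since $\mu x_b^\star+\sum_ig^\star_{ib}=0$, the updates have the stationary point

$$x_{ib}=y_b=x_b^\star,\qquad w^\downarrow_{ib}=x_b^\star+\eta_{ib}g^\star_{ib},\qquad w^\uparrow_{ib}=\rho_{ib}x_b^\star-\eta_{ib}g^\star_{ib}.$$

Write $\delta$ for differences from this point, and put $\omega_{ib}=1/(\eta_{ib}(1+\rho_{ib}))$. We omit the indices $ib$ inside sums.

*Workers.* Let $g_{ib}=\nabla_bf_i(x_i(t))$. The optimality condition of the subproblem gives

$$\delta w^\downarrow(t-a)=\delta x+\eta\,\delta g,\qquad\delta w^\uparrow(t)=\rho\,\delta x-\eta\,\delta g .$$

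Expanding the squares and using the definition of $\eta$, we find

$$\sum_b\omega\Big(\rho\|\delta w^\downarrow(t-a)\|^2-\rho^{-1}\|\delta w^\uparrow(t)\|^2\Big)=2\sum_b\Big(\langle\delta x,\delta g\rangle-\frac{\|\delta g\|^2}{L_{ib}}\Big)\ge0 .\tag{13}$$

The inequality is cocoercivity of $\nabla f_i$ after rescaling group $b$ by $\sqrt{L_{ib}}$.

*Hubs.* The hub update gives

$$\|\delta w^\downarrow(t)\|^2-\|\delta w^\uparrow(t-a)\|^2=(1+\rho)\big\langle\delta y_b,\ (1+\rho)\delta y_b-2\delta w^\uparrow(t-a)\big\rangle .$$

Multiply by $\omega$, sum over $i$, and insert the definition of $y_b$. This yields

$$\sum_i\omega\Big(\|\delta w^\downarrow(t)\|^2-\|\delta w^\uparrow(t-a)\|^2\Big)=\Big(\sum_i\frac{1-\rho}{\eta}-2\mu\Big)\|\delta y_b\|^2\le0 .\tag{14}$$

The inequality holds because $(1-\rho)/\eta=2L_{ib}\sinh^2(\theta a_{ib})$ and $\theta\le\theta_b$.

*Messages in flight.* Define

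$$\mathcal E(t)=\sum_{i,b}\omega\int_{t-a}^te^{2\theta s}\Big(\|\delta w^\downarrow(s)\|^2+\rho^{-1}\|\delta w^\uparrow(s)\|^2\Big)ds .$$

Recall that $\rho=e^{-2\theta a}$. For almost every $t\ge0$, the quantity $e^{-2\theta t}\mathcal E'(t)$ equals the sum over $b$ of the left sides of (14), minus the sum over $i$ of the left sides of (13). Therefore $\mathcal E(t)\le\mathcal E(0)=O(R^2)$.

For $s\in[t,t+\underline a]$, the vector $\delta y_b(s)$ is a fixed linear combination of the vectors $\delta w^\uparrow_{ib}(s-a_{ib})$, and $s-a_{ib}\in[t-a_{ib},t]$. Hence

$$\int_t^{t+\underline a}\|\delta y(s)\|^2ds=O\big(e^{-2\theta t}\mathcal E(t)\big)=O\big(R^2e^{-2\theta t}\big).$$

Jensen's inequality gives (3) for the averaged output. Together with Appendix B.1, this proves Theorem 2. ∎

## C Rings and Undirected Networks

### C.1 Proof of Theorem 3

Let $r=e^{-\theta}$ and $A_\pm=\sum_{s=0}^{K-1}r^{\pm2s}$. Then $\sqrt{A_+A_-}=\sinh(K\theta)/\sinh\theta$, which increases strictly from $K$ to $\infty$. So (7) has a unique positive solution $\theta_0$.

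*Lower bound.* Take $\theta=\theta_0$, so that $p^2A_+A_-=K^2$. With coordinates indexed by $k\in\mathbb Z_K$, put

$$U_i=\operatorname{diag}\big(z^{d_{ik}}\big)_k,\qquad v=\mathbf 1,\qquad (u_i)_k=\frac{K\,r^{2d_{ik}}}{pA_+}.$$

Condition 1 of Definition 1 is the triangle inequality. Condition 2 follows by summing over $i$. For condition 3,

$$\|U_i(r)^{-1}u_i\|^2=\frac{K^2}{p^2A_+}=A_-=\|U_i(r)^{-1}v\|^2 .$$

Lemma 2 gives $\theta^\star\le\theta_0$.

*Upper bound.* Take $0<\theta<\theta_0$ and consider the Blaschke product

$$g(w)=\frac{w^K-r^K}{1-r^Kw^K}\cdot\frac{1-rw}{w-r}.$$

It is bounded by one on the unit disc. It vanishes at $r\varsigma$ for every $K$-th root of unity $\varsigma\ne1$, and $g(r)=K\sinh\theta/\sinh(K\theta)>p$.

Let $\Pi$ be the cyclic shift, $(\Pi x)_i=x_{i-1}$, and put $G(z)=p\,g(z\Pi)/g(r)$. Then $z^{d_{ij}}$ divides $G_{ij}$, we have $G_{ij}(r)=p/K$, and $\|G(z)\|\le p/g(r)<1$ on the disc.

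Let $Y_{ij}$ be the polynomial of degree at most $\Delta$ that agrees with $G_{ij}$ in its first $\Delta$ coefficients and at $r$. By Step 1 of Lemma 3, $Y(Z)$ is a compression of multiplication by $G$. So $\|Y(Z)\|<1$, and (4) holds with $\Lambda=I$. Thus $\theta^\star\ge\theta_0$.

*Out-of-core training.* By induction, every vector available at step $t$ lies in the ring's space $M_{t\bmod K}(t)$. The lower bound therefore carries over.

Conversely, let $\tau_i(t)$ be the least integer that is at least $t$ and congruent to $i$ modulo $K$. Compute the iterate $x_i(t)$ of (6) at step $\tau_i(t)<t+K$. Its inputs are available, because $\tau_j(t-d_{ij})=\tau_i(t)-d_{ij}$. The upper bound therefore carries over as well. ∎

### C.2 Proof of Theorem 4

Note that $p^{-2}-1=4/\chi^2$.

*Lower bound.* Let $\psi$ attain $V_1$. Put $\theta=1/(\chi\sqrt{V_1})$, $r=e^{-\theta}$ and $A_\pm=\sum_i\pi_ir^{\pm2\psi_i}$. Then

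$$A_+A_-=\sum_{i,j}\pi_i\pi_j\cosh\big(2\theta(\psi_i-\psi_j)\big)\ge1+4\theta^2V_1=p^{-2}.$$

Define

$$U_i=\operatorname{diag}(z^{\psi_i},z^{-\psi_i}),\qquad v=\big(\sqrt{A_+},\sqrt{A_-}\big),\qquad u_i=\frac{\big(r^{2\psi_i}\sqrt{A_-},\ r^{-2\psi_i}\sqrt{A_+}\big)}{p\sqrt{A_+A_-}}.$$

Conditions 1 and 2 of Definition 1 are immediate. In condition 3, the ratio of the two norms is $1/(p\sqrt{A_+A_-})\le1$. Lemma 2 gives $\theta^\star\le\theta$.

*Upper bound.* Let $\theta=\theta^\star$. Since $r=e^{-\theta}$ is infeasible, Lemma 3 provides a certificate for it. Put $P_i=U_i(r)^{-\top}U_i(r)^{-1}$. The polynomial $z^{d_{ij}}U_i^{-1}U_j$ is unitary on the circle, so by the maximum principle it is a contraction at $r$. Hence $P_i\preceq e^{2\theta d_{ij}}P_j$.

Change coordinates in $\mathbb R^n$ and rescale the vectors so that $\sum_i\pi_iP_i=I$ and $\|v\|=1$. Then $e^{-2\theta\Delta}I\preceq P_i\preceq e^{2\theta\Delta}I$. Also $P_i-P_j\preceq(1-e^{-2\theta d_{ij}})P_i$. Since $d$ is symmetric,

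$$\|P_i-P_j\|\le2\theta d_{ij}\,e^{2\theta\Delta}.\tag{15}$$

Condition 3 says that $u_i^\top P_iu_i\le v^\top P_iv$. Condition 2 and Cauchy–Schwarz now give

$$1=p\sum_i\pi_i\langle u_i,v\rangle\le p\Big(\sum_i\pi_i\,v^\top P_i^{-1}v\Big)^{1/2}.$$

The vectors $\psi_i=(P_i-I)v$ have $\pi$-mean zero. By (15), their variance is at most $4\theta^2e^{4\theta\Delta}V_H$. Using the identity $P^{-1}=2I-P+(P-I)P^{-1}(P-I)$, we obtain

$$\frac4{\chi^2}=p^{-2}-1\le\sum_i\pi_i\,\psi_i^\top P_i^{-1}\psi_i\le4\theta^2e^{6\theta\Delta}V_H .$$

Therefore $\chi\sqrt{V_H}\ge e^{-3\theta\Delta}/\theta\ge1/\theta-3\Delta$.

*Comparison of the variances.* Let $\psi$ attain $V_H$. We may assume that it takes values in $\mathbb R^K$. For a standard Gaussian vector $g$, put $X_{ij}=\langle g,\psi_i-\psi_j\rangle/d_{ij}$ for $i<j$.

The real function $i\mapsto\langle g,\psi_i\rangle$ has $\pi$-variance at most $V_1\max X_{ij}^2$, and the expectation of this variance is $V_H$. Each $X_{ij}$ is a centered Gaussian with variance at most one, so $\mathbb E\,e^{X_{ij}^2/4}\le\sqrt2$. By Jensen's inequality,

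$$\mathbb E\max_{i<j}X_{ij}^2\le4\ln\Big(\sqrt2\binom K2\Big)\le8\ln K .$$

Hence $V_H\le8V_1\ln K$. ∎
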